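# CRITICAL FEES AND NON-UNIQUENESS IN GROWTH-OPTIMAL INVESTMENT WITH FIXED AND PROPORTIONAL TRANSACTION COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider long-only growth-optimal investment in a nondegenerate Black–Scholes market with a bond and $d$ stocks. Each trade costs a fixed fraction of wealth (the fee) in addition to proportional costs. We show that the ergodic quasivariational inequality (QVI) of this problem need not determine its solution up to a constant. For every $d\ge2$, every fee, and every sufficiently small positive proportional cost common to the stocks, there is a market whose solutions modulo constants form a $(d-1)$-dimensional set. In this market an optimal feedback strategy keeps forever the stock chosen at its first trade. Conversely, for almost every drift vector for which trading pays, the solution is unique once the proportional costs are small enough. The examples lie near a critical fee, above which buy-and-hold is optimal. For arbitrary proportional costs we determine when this fee is zero, finite or infinite. When it is positive and finite, the gain from trading vanishes there linearly, up to a logarithm.

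*Keywords:* Growth-optimal portfolio; transaction cost; impulse control; quasivariational inequality; non-uniqueness

2020 Mathematics Subject Classification: Primary 91G10; Secondary 93E20; 49N25; 60G40

## 1. Introduction

In the frictionless model of Merton [12], long-run growth is maximized by constant portfolio weights, which can be maintained only by trading at every instant. Proportional costs were brought into this problem by Taksar *et al.* [17] for one stock and by Akian *et al.* [1] for several. Morton and Pliska [13] charged instead a fixed fraction of wealth at each trade, and reduced the problem to optimal stopping; see also Nagai [14]. We call this fraction the *fee*.

Bielecki and Pliska [4] combined the two costs and derived an optimal strategy from an assumed solution of a QVI. The case of one stock was solved by Irle and Sass [9] and by Tamura [18]. Tamura [19] then constructed a solution and an optimal strategy for any number of stocks and costs of any size. His theorem has two hypotheses: the logarithmic growth rates of the assets are distinct, and the optimal rate exceeds that of buy-and-hold.

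Two basic questions remain. The first is when the second hypothesis holds, that is, when it pays to trade at all. The second is whether the QVI determines its solution, and with it a single long-run behaviour of the optimal portfolio. No uniqueness result is given in [19], where uniqueness is left open even for the auxiliary variational inequality.

The available evidence suggests a positive answer to the second question. With one stock the optimal rule is a single control band [9]. With several stocks, small-cost expansions describe one no-trade region around the frictionless portfolio [2], [3]. For purely proportional costs, Jelito and Stettner [10] showed that the maximizer in their Bellman equation is unique and continuous. Jeon *et al.* [11] obtained a turnpike theorem for two stocks and power utility under an interior condition. On the first question, it is known that equal growth rates allow gains from rebalancing under small costs [6], and that a dominant asset makes trading useless in frictionless discrete time [8].

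We obtain three results.

* **Uniqueness fails** (Theorem 6.1). Fix $d\ge2$ and any fee, and let the stocks carry a common, sufficiently small, positive proportional cost. There is a market satisfying all hypotheses of [19] in which the solutions modulo constants form a set of dimension $d-1$. The optimal feedback strategy can then have $d$ separate regimes, each using one stock. With two stocks, such a failure occurs at some fee for every market in an open set (Theorem 6.2).
* **For small proportional costs, the failure requires competing sets of assets** (Theorem 5.1). Suppose that trading pays in the Morton–Pliska problem and that all its optimal targets hold the same assets. Then the solution is unique for small proportional costs. The condition on the targets always holds for one stock, and holds for almost every drift vector in general.
* **Trading pays exactly below a critical fee** (Theorem 4.1). Whatever the proportional costs, this fee is zero exactly when the frictionless long-only optimum is a single asset. It is infinite exactly when two assets share the highest growth rate. Otherwise the gain from trading, at a small distance $t$ below the critical fee, lies between constant multiples of $t/\log(1/t)$ and $t$.

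The first result comes from the logarithm in the third. Near the critical fee, a one-stock investor who beats buy-and-hold by $\ell$ waits a time of order $\log(1/\ell)$ between trades. The gain per trade therefore contains a term $\ell\log\ell$, whose second derivative is unbounded. For a suitable group of similar stocks, this convexity outweighs the benefit of diversifying among them. That several recurrent classes produce several solutions is classical for finite decision processes [15]. What is new here, to our knowledge, is that such classes arise in a nondegenerate market in which every portfolio can be reached in one trade.

Section 2 formulates the problem. Section 3 introduces a break-even fee and constructs solutions, without assuming distinct growth rates. Section 4 treats the critical fee, Section 5 uniqueness, and Section 6 its failure.

## 2. Formulation of the problem

### 2.1. Market and transaction costs

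The model is that of [19]. Values are measured in units of the bond, which is asset $0$. The prices are
$$S^i_t=\exp(\beta_it+v_i\cdot W_t),\qquad i=0,\dots,d,$$
where $W$ is a standard $d$-dimensional Brownian motion, $\beta_0=0$ and $v_0=0$. Put $\bar\beta=\max_{0\le i\le d}\beta_i$.

**Assumption 2.1.** *The vectors $v_1,\dots,v_d$ are linearly independent.*

This is assumed throughout. Nothing changes if $W$ has more than $d$ components, so our results also apply to submarkets.

A portfolio is a vector $x\in\mathcal X=\mathbb R_+^{d+1}\setminus\{0\}$ of amounts invested, with wealth $|x|=\sum_i x_i$. Let $\Delta=\{x\in\mathcal X:|x|=1\}$, with vertices $e_i$. Without trading, the portfolio is $X_t=(x_iS^i_t)_i$ and its weights are $h_t=X_t/|X_t|$. By Itô's formula,
$$d\log|X_t|=f(h_t)\,dt+\sum_ih^i_tv_i\cdot dW_t,\qquad f(h)=\beta\cdot h+\tfrac12\operatorname{Var}_h(v),\tag{2.1}$$
where $\operatorname{Var}_h(v)=\sum_i h_i\|v_i\|^2-\|\sum_i h_iv_i\|^2$. The function $f$ is strictly concave on $\Delta$.

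Fix rates $\lambda_i,\mu_i\in[0,1)$ and a fraction $c_0\in(0,1)$. We measure the fee by $\kappa=-\log(1-c_0)$. Set
$$Q(\xi)=\xi_0+\sum_{i=1}^d\big((1+\lambda_i)\xi_i^+-(1-\mu_i)\xi_i^-\big),\qquad R(x)=\{z\in\mathcal X:Q(z-x)\le0\}.$$
A trade replaces $x$ by $e^{-\kappa}z$ with $z\in R(x)$. A strategy makes adapted trades at stopping times $\tau_1<\tau_2<\cdots$, which are finite in number or tend to infinity. The optimal growth rate in excess of the interest rate is
$$l^*=\sup\ \liminf_{T\to\infty}\frac1T\,\mathrm E\log|X_T|.$$
It does not depend on the initial portfolio, and buy-and-hold gives $l^*\ge\bar\beta$. In [19] trades must satisfy $Q(z-x)=0$. Our optimal strategies do so, and hence the two values agree.

Since $Q$ is sublinear, $z\in R(x)$ implies $R(z)\subset R(x)$. It also implies $|z|\le|x|$. Define $\gamma\ge0$ by
$$1+\gamma=\frac{1+\max_i\lambda_i}{1-\max_i\mu_i}.$$
Then
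$$Q(\xi'-\xi)\le0\quad\text{whenever }\xi,\xi'\ge0\text{ and }(1+\gamma)|\xi'|\le|\xi|.\tag{2.2}$$
Taking $\xi'=(h'-h)^+$ and $\xi=(h'-h)^-+\frac\gamma2\|h-h'\|_1h$ gives
$$\big(1+\tfrac\gamma2\|h-h'\|_1\big)^{-1}h'\in R(h),\qquad h,h'\in\Delta.\tag{2.3}$$

### 2.2. The quasivariational inequality

Call $V:\mathcal X\to\mathbb R$ *homogeneous* if $V(sx)=V(x)+\log s$ for $s>0$. Let $\mathcal G$ be the set of homogeneous $G$ with $G(z)\le G(x)$ whenever $z\in R(x)$. Each $G\in\mathcal G$ is nondecreasing, and (2.3) gives
$$|G(h)-G(h')|\le\tfrac\gamma2\|h-h'\|_1\le\gamma,\qquad h,h'\in\Delta.\tag{2.4}$$
For continuous homogeneous $V$, for $G\in\mathcal G$ and for $l>\bar\beta$, define
$$MV(x)=\max_{z\in R(x)}V(z),\qquad U_lG(x)=\sup_{\mathrm E\tau<\infty}\mathrm E_x[G(X_\tau)-l\tau],$$
where $X$ is not traded. Then $MV\in\mathcal G$. A maximizer in $MV(x)$ is called a *target* of $V$ from $x$. By homogeneity it satisfies $Q(z-x)=0$.

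**Definition 2.1.** A solution of the QVI is a pair $(V,l)$, with $V$ continuous and homogeneous and $l>\bar\beta$, such that
$$V=U_l(MV-\kappa).\tag{2.5}$$

Equivalently, $V=U_lG$ for some $G\in\mathcal G$ with $MU_lG=G+\kappa$.

**Remark 2.1.** Suppose that $\beta_0,\dots,\beta_d$ are distinct. By Theorems 3.3 and 3.4 of [19], the stopping value for $l>\bar\beta$ and a bounded Lipschitz obstacle is a weak solution of the corresponding variational inequality. Hence each solution of (2.5), restricted to the interior of $\Delta$, is a bounded weak solution of the QVI (4.1) of [19]. Our non-uniqueness results therefore apply to that equation too.

Below, $c$ and $C$ denote positive constants that may change from line to line.

## 3. Optimal stopping and the break-even fee

For $0<\theta\le1$ let $\Phi_\theta(x)=\theta^{-1}\log\sum_ix_i^\theta$. This is the logarithm of the diversity function of Fernholz [7]. We have
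$$0\le\Phi_\theta(x)-\log|x|\le(\theta^{-1}-1)\log(d+1).\tag{3.1}$$
The process $\Phi_\theta(X_t)$ has bounded volatility and drift
$$\beta\cdot\pi+\tfrac\theta2\operatorname{Var}_\pi(v),\qquad \pi_i=(X^i_t)^\theta\Big/\sum_j(X^j_t)^\theta.\tag{3.2}$$

**Lemma 3.1.** *Let $l>\bar\beta$, $G\in\mathcal G$ and $V=U_lG$. Then $V$ is continuous and homogeneous. The process $V(X_t)-lt$ is a supermartingale, and it is a martingale up to $\tau^*=\inf\{t\ge0:V(X_t)=G(X_t)\}$. The time $\tau^*$ is optimal and $\mathrm E_x\tau^*\le C_l$. The constant $C_l$ is independent of $x$ and $G$, and locally bounded in $(l,\beta)$.*

*Proof.* Choose $\theta$ so that (3.2) is at most $(l+\bar\beta)/2$. By (2.4) and (3.1),
$$\mathrm E_x[G(X_\tau)-l\tau]\le G(x)+C-\tfrac12(l-\bar\beta)\mathrm E\tau.\tag{3.3}$$
Thus $0\le V-G\le C$, and only stopping times with uniformly bounded means matter. By the conditional form of (3.3), replacing $\tau$ by $\tau\wedge T$ loses at most $C\,\mathrm P(\tau>T)$. So $V$ is the uniform limit of the finite-horizon values. These are continuous by (2.1), (2.4) and the continuous dependence of $(h_t)_{t\le T}$ on $h_0\in\Delta$.

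The comparison with $\Phi_\theta$ also shows that $\sup_t(G(X_t)-lt)$ is integrable. The supermartingale and martingale properties are then the standard ones for a continuous Markovian stopping problem [16, Chapter 3]. Applying the martingale property and (3.3) at $\tau^*\wedge T$ bounds $\mathrm E(\tau^*\wedge T)$ uniformly. Letting $T\to\infty$ gives the remaining assertions. ∎

Put
$$u_l=U_l(\log|\cdot|)-\log|\cdot|,\qquad K^0(l)=\max_\Delta u_l.$$
These quantities belong to the problem with $\gamma=0$. For $V=U_lG$ and every target $z$ of $V$,
$$|V-G-u_l|\le\gamma,\qquad V(z)-G(z)\ge K^0(l)-3\gamma.\tag{3.4}$$
The first bound follows from (2.4). For the second, scale $z$ into $\Delta$. Then (2.3) gives $V(z)\ge V(h)-\gamma\ge G(z)+u_l(h)-3\gamma$ for all $h\in\Delta$.

**Lemma 3.2.** *For each $l>\bar\beta$ there is a unique number $K(l)$ such that $MU_lG=G+K(l)$ for some $G\in\mathcal G$. It has the following properties.*

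(i) *If $MU_lH\le H+k$ for some $H\in\mathcal G$, then $K(l)\le k$. The same holds with both inequalities reversed.*

(ii) *$K$ is nonnegative, nonincreasing in $l$, and continuous in $(l,\beta)$.*

(iii) *$K^0(l)-\gamma\le K(l)\le K^0(l)$.*

*Proof.* By (2.4), the set $\{G\in\mathcal G:G(e_0)=0\}$ is compact and convex in $C(\Delta)$. The operator $MU_l$ is monotone and commutes with the addition of constants, so it is nonexpansive. Schauder's theorem, applied to $G\mapsto MU_lG-MU_lG(e_0)$, gives $G$ and $K(l)$.

For any $H\in\mathcal G$, the functions $(MU_l)^jH-jK(l)$ stay bounded on $\Delta$. This proves (i) and the uniqueness of $K(l)$. Since $G$ is monotone and homogeneous, Lemma 3.1 shows that $U_lG$ is locally Lipschitz in $(l,\beta)$, uniformly in $G$. So (ii) follows from (i). For (iii), take $H=\log|\cdot|$ and use (2.3). ∎

The function $K$ does not involve $\kappa$. The next theorem identifies $K(l)$ as the fee at which the optimal rate is $l$.

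Given $G$ as in Lemma 3.2 and $V=U_lG$, a *feedback strategy* trades whenever $V=G$, and moves to a target of $V$. The targets can be chosen measurably, because they form a compact-valued correspondence with closed graph.

**Theorem 3.1.** *For $l>\bar\beta$, the numbers $l^*-l$ and $K(l)-\kappa$ have the same sign. The QVI has a solution if and only if $l^*>\bar\beta$. Every solution has $l=l^*$, and its feedback strategies are optimal.*

*Proof.* Take $G$ as in Lemma 3.2 and $V=U_lG$. A trade from $x$ to $e^{-\kappa}z$ changes $V$ by
$$V(z)-\kappa-V(x)\le K(l)-\kappa,$$
with equality for a feedback strategy.

Suppose that $K(l)\le\kappa$. By Lemma 3.1, every strategy satisfies $\mathrm E[V(X_{T\wedge\tau_j})-l(T\wedge\tau_j)]\le V(x)$. We may let $j\to\infty$, because $V-\log|\cdot|$ is bounded and $\log|X|$ consists of the terms in (2.1) minus a nondecreasing cost process. Hence $l^*\le l$. If $K(l)<\kappa$, continuity lets us apply this at a smaller $l$, so $l^*<l$.

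Suppose that $K(l)\ge\kappa$. At a target, $V(z)=G(x)+K(l)\ge G(z)+\kappa$. The function $V-G$ is uniformly continuous on $\Delta$, and $h_t$ has bounded coefficients. So each waiting time of a feedback strategy after the first exceeds a fixed positive number with conditional probability at least $1/2$. The number $N_T$ of trades up to $T$ is therefore integrable, and
$$\mathrm EV(X_T)=V(x)+lT+(K(l)-\kappa)\mathrm EN_T.$$
The conditional mean waiting times are at most $C_l$, so $T\le C_l(\mathrm EN_T+1)$. The strategy thus grows at rate at least $l+(K(l)-\kappa)/C_l$. This proves the first assertion, and the others follow from it. ∎

In particular, $K$ is strictly decreasing where it is positive.

## 4. The critical fee

### 4.1. General markets

Let $\kappa^*=\lim_{l\downarrow\bar\beta}K(l)\in[0,\infty]$. Choose an asset $m$ with $\beta_m=\bar\beta$, and put
$$N=\max_{i\ne m}\frac{\|v_i-v_m\|^2}{2(\bar\beta-\beta_i)}\in(0,\infty].$$
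Thus $N=\infty$ means that the highest growth rate is shared. Differentiating $f$ at $e_m$ shows that $N\le1$ exactly when $f$ is maximized over $\Delta$ at a vertex.

**Theorem 4.1.** *For arbitrary proportional rates, $l^*>\bar\beta$ if and only if $\kappa<\kappa^*$. Moreover:*

(i) *if $N\le1$, then $\kappa^*=0$;*

(ii) *if $N=\infty$, then $\kappa^*=\infty$;*

(iii) *if $1<N<\infty$, then $0<\kappa^*\le(N-1)\log(d+1)$, and for $\kappa<\kappa^*$ close to $\kappa^*$,*
$$c\,\frac{\kappa^*-\kappa}{\log(1/(\kappa^*-\kappa))}\le l^*-\bar\beta\le C(\kappa^*-\kappa).\tag{4.1}$$
*The constants depend on the market and on the proportional rates.*

*Proof.* The first statement follows from Theorem 3.1.

*Upper bound for $\kappa^*$.* Let $N<\infty$ and $\theta=1/\max(N,1)$. Since $\operatorname{Var}_\pi(v)\le\sum_i\pi_i\|v_i-v_m\|^2$, the drift (3.2) is at most $\bar\beta$. By (3.1),
$$K(l)\le K^0(l)\le(\theta^{-1}-1)\log(d+1).$$
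This proves (i) and the upper bound for $\kappa^*$ in (iii).

*Lower bound for $\kappa^*$.* Write $Y^i=\log(S^i/S^m)$ and let $i$ attain $N$. We apply Lemma 3.2(i) to
$$H(x)=\log\max\{s:se_m\in R(x)\}.$$
Move all wealth into asset $m$, and then move a fraction $p$ into asset $i$. By (2.2), for every bounded stopping time $\tau$,
$$K(l)\ge\mathrm E\log\big(1-p+p(1+\gamma)^{-2}e^{Y^i_\tau}\big)-(l-\bar\beta)\mathrm E\tau.$$
Fix $A\ge1$. Stop at time $T$, or earlier if $e^{Y^i}$ reaches $A(1+\gamma)^2/p$. The process $Y^i$ ever reaches a level $b>0$ with probability $e^{-b/N}$. Letting $l\downarrow\bar\beta$ and then $T\to\infty$ gives
$$\kappa^*\ge\log(1-p)+\Big(\frac{p}{A(1+\gamma)^2}\Big)^{1/N}\log(1+A).\tag{4.2}$$
If $N>1$, this is positive for $A=1$ and small $p$. If $N=\infty$, it is unbounded in $A$.

*Proof of (4.1).* Put $l=l^*$ and $\ell=l-\bar\beta$, and let $MU_lG=G+\kappa$. We may assume that $\kappa\ge\kappa^*/2$. Let $\bar\beta<l'<l$.

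If $z$ is a target of $U_lG$ and $\tau$ is optimal from $z$, then
$$\kappa\le U_lG(z)-G(z)\le\mathrm E\max_iv_i\cdot W_\tau\le C\sqrt{\mathrm E\tau}.$$
So $\mathrm E\tau\ge c$. Using the same $z$ and $\tau$ at the rate $l'$ gives $MU_{l'}G\ge G+\kappa+c(l-l')$. Hence $\kappa^*-\kappa\ge c\ell$. This is the upper bound in (4.1), and it shows that $\ell$ is small.

Next let $x\in\Delta$, $z\in R(x)$ and $z'=z+\ell e_m$. Start $X$ from $z'$ and put $H_t=G(X_t/S^m_t)$. With $\theta=1/(2N)$, monotonicity and (2.2) give
$$0\le H_t-G(z'_me_m)\le\log\Big(1+\frac{1+\gamma}{\ell}\sum_{i\ne m}e^{Y^i_t}\Big)\le C\ell^{-\theta}\sum_{i\ne m}e^{\theta Y^i_t}.$$
Each $e^{\theta Y^i_t}$ in this sum is a supermartingale with mean at most $e^{-ct}$. For $T=C\log(1/\ell)$ it follows that $\mathrm EH_\tau\le\mathrm EH_{\tau\wedge T}+\ell$ for all $\tau$. Since $\mathrm E\log S^m_\tau=\bar\beta\,\mathrm E\tau$ for integrable $\tau$, we obtain
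$$U_{l'}G(z)\le U_{l'}G(z')\le U_lG(z')+\ell T+\ell.$$
Also $z'\in R(x+\ell e_m)$, so
$$U_lG(z')\le G(x+\ell e_m)+\kappa\le G(x)+\kappa+(1+\gamma)\ell.$$
By Lemma 3.2(i), $\kappa^*-\kappa\le C\ell\log(1/\ell)$. This inverts to the lower bound in (4.1). ∎

**Remark 4.1.** The bound $(N-1)\log(d+1)$ is asymptotically sharp. Take $\gamma=0$ and independent stocks with volatility $\sigma$ and growth rate $-\delta$, where $N=\sigma^2/(2\delta)>1$. Hold them in equal amounts until $t=\sigma^2\log d/(2\delta^2)$. Then, as $d\to\infty$,
$$\kappa^*\ge\mathrm E\max_{i\ge1}\log S^i_t-\log d=(N-1+o(1))\log d.$$

### 4.2. One stock near the critical fee

Let $d=1$ and $\gamma=0$. Let the stock have growth rate $\beta>0$ and volatility $\sigma$. For $l>\beta$ put
$$n=\frac{\sigma^2}{2\beta},\qquad\alpha=n\Big(\frac l\beta-1\Big),\qquad L=\log\frac1\alpha,\qquad\zeta=\Big(\frac{x_0}{x_1}\Big)^{1/n}.\tag{4.3}$$
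Subscripts $\alpha$ and $n$ below denote partial derivatives.

**Lemma 4.1.** *Fix $n_0>1$, and let $(\alpha,n)$ be close to $(0,n_0)$ with $\alpha>0$. The set $\{u_l>0\}$ is an interval on which $u_l$ first increases and then decreases. The mean exit time from it is at most $CL/\beta$. Moreover, $K^0(l)=k(\alpha,n)$ for a smooth function $k$. As $(\alpha,n)\to(0,n_0)$,*
$$\begin{gathered}k\to k_0(n_0),\qquad k_n\to k_0'(n_0),\qquad k_\alpha\sim-qL,\\ k_{\alpha\alpha}\sim q/\alpha,\qquad k_{\alpha n}=O(L),\qquad k_{nn}=O(1).\end{gathered}\tag{4.4}$$
*Here $q=q(n_0)\in(0,1)$, and $k_0$ maps $(1,\infty)$ onto $(0,\infty)$ with $k_0'>0$.*

*Proof.* We use concave majorants in natural scale, as in [5]. The process $\zeta_t$ is a positive martingale, and $\mathrm E\log(\zeta_\tau/\zeta_0)=-\beta\,\mathrm E\tau/n$. Hence, for $\mathrm E\tau<\infty$,
$$\mathrm E[\log|X_\tau|-l\tau]-\log|x|=\mathrm E\psi(\zeta_\tau)-\psi(\zeta_0),\qquad\psi(\zeta)=\log(1+\zeta^n)+\alpha\log\zeta.$$
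With $w=\zeta^n/(1+\zeta^n)$, we have
$$\zeta\psi'=nw+\alpha,\qquad\zeta^2\psi''=n^2w(1-w)-nw-\alpha.$$
For small $\alpha>0$, the increasing function $\psi$ is therefore concave, then convex, then concave.

For $\alpha=0$ it is convex and then concave, with $\psi(0)=\psi'(0)=0$. Let $\nu_0=\max_\zeta\psi(\zeta)/\zeta$, attained at $\zeta_+$. The function $\zeta\psi'-\psi$ is positive up to and including the inflection point, so $\psi''(\zeta_+)<0$. There is exactly one other point $\zeta_c$ at which $\psi'=\nu_0$. It satisfies $\zeta_c<\zeta_+$ and $\psi''(\zeta_c)>0$.

Define $k_0(n)=\nu_0\zeta_c-\psi(\zeta_c)$. We have $\partial_n\psi=w\log\zeta$, and $w/\zeta$ takes the same value at $\zeta_c$ and $\zeta_+$. Therefore
$$k_0'(n)=w(\zeta_c)\log(\zeta_+/\zeta_c)>0.$$

Now let $(\alpha,n,\nu)$ vary near $(0,n_0,\nu_0)$. The critical points $\zeta_c,\zeta_+$ of $\psi-\nu\zeta$ persist. Their critical values $A_c,A_+$ are smooth, with $\nu$-derivatives $-\zeta_c$ and $-\zeta_+$. For $\alpha>0$ there is a third critical point $\zeta_-=\alpha t$, where
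$$\frac{n\omega t^n}{1+\alpha\omega t^n}+1-\nu t=0,\qquad\omega=\alpha^{n-1}.$$
Treat $\omega$ as an independent variable. Then $t$ is a smooth function of $(\alpha,\omega,n,\nu)$, close to $1/\nu_0$. The critical value at $\zeta_-$ is $\chi+\alpha B(\alpha,\omega,n,\nu)$, where $\chi=\alpha\log\alpha$ and $B$ is smooth. Also $\psi''(\zeta_-)<0$, because $w(\zeta_-)=O(\alpha^n)$.

The tangents at $\zeta_-$ and $\zeta_+$ coincide when $A_+-\alpha B=\chi$. The implicit function theorem solves this for $\nu$ as a smooth function of $(\chi,\alpha,\omega,n)$, with $\nu_\chi=-1/\zeta_+$ at $(0,0,0,n_0)$.

Replace $\psi$ by this common tangent on $[\zeta_-,\zeta_+]$. The result is a concave increasing majorant $\hat\psi$. Jensen's inequality gives $u_l\le\hat\psi-\psi$, and the exit time from $(\zeta_-,\zeta_+)$ gives equality. This time has mean at most $(n/\beta)\log(\zeta_+/\zeta_-)\le CL/\beta$. The only critical point of $u_l$ inside the interval is $\zeta_c$. Hence
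$$k=A_+-A_c=F(\alpha\log\alpha,\alpha,\alpha^{n-1},n),$$
where $F$ is smooth near $(0,0,0,n_0)$. At that point $F_\chi=q:=1-\zeta_c/\zeta_+$.

When its second argument vanishes, $F$ does not depend on $\omega$. So $F_\omega,F_{\omega\omega},F_{\omega\chi}$ and $F_{\omega n}$ are $O(\alpha)$. The chain rule now gives (4.4). For example,
$$k_{\alpha\alpha}=F_\chi/\alpha+O(L^2+\alpha^{n-2}).$$
Finally, $k_0(n)$ is the critical fee of this market, for which $N=n$. It tends to $0$ as $n\downarrow1$ by Theorem 4.1, and to $\infty$ as $n\to\infty$ by (4.2). ∎

Integrating $k_\alpha\sim-qL$ shows that the lower bound in (4.1) has the correct order in this case.

**Corollary 4.1.** *If $d=1$, $\gamma=0$, $\beta>0$ and $n>1$, then as $\kappa\uparrow\kappa^*=k_0(n)$,*
$$l^*-\beta\sim\frac\beta{nq}\cdot\frac{\kappa^*-\kappa}{\log(1/(\kappa^*-\kappa))}.$$

## 5. Uniqueness for small proportional costs

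We begin with a maximum principle. Targets are identified with their weights in $\Delta$.

**Lemma 5.1.** *Let $V=U_lG$ and $V'=U_lG'$ be solutions, where $G=MV-\kappa$ and $G'=MV'-\kappa$. Let $\mathcal Z\subset\Delta$ be the set on which $V-V'$ is largest.*

(i) *$\mathcal Z$ contains a target of $V$.*

(ii) *Let $O$ be a convex, relatively open subset of $\Delta$ on which $V>G$. If $h\in\mathcal Z\cap O$, then $\mathcal Z$ contains every point of $O$ whose support is contained in that of $h$.*

*Proof.* Start from a point of $\mathcal Z$, and let $\tau^*$ be the optimal time for $V$. By Lemma 3.1, $(V-V')(h_{t\wedge\tau^*})$ is a submartingale. It starts at its largest possible value, so $h_t\in\mathcal Z$ for $t\le\tau^*$.

If $z$ is a target of $V$ from $x=X_{\tau^*}$, then
$$(V-V')(x)\le G(x)-G'(x)\le(V-V')(z).$$
This proves (i). By Assumption 2.1, $h_t$ is a nondegenerate diffusion on the open face containing $h$. With positive probability it reaches any given open part of this face inside $O$ before leaving $O$. Since $\mathcal Z$ is closed, (ii) follows. ∎

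**Theorem 5.1.** *Fix the market and the fee. Suppose that the optimal rate $l^0$ for $\gamma=0$ exceeds $\bar\beta$, and let $\mathcal T$ be the set of maximizers of $u_{l^0}$ in $\Delta$.*

(i) *If all points of $\mathcal T$ have the same support, there is $\gamma_0>0$ such that for $\gamma<\gamma_0$ the QVI has exactly one solution up to an additive constant.*

(ii) *The support condition always holds if $d=1$. For any $d$, given $v_1,\dots,v_d$ and $\kappa$, it holds for Lebesgue-almost every $(\beta_1,\dots,\beta_d)$ with $l^0>\bar\beta$.*

*Proof.* (i) Write $u=u_{l^0}$, so that $\max u=\kappa$. Let $I$ be the common support and $\Delta_I^\circ$ the corresponding open face.

The set $\Omega=\{u>0\}\cap\Delta^\circ_I$ contains the convex set $\{f>l^0\}\cap\Delta_I^\circ$. Every component of $\Omega$ meets this convex set, because $u=\mathrm E\int_0^{\tau^*}(f(h_t)-l^0)\,dt$. Hence $\Omega$ is connected, and there is a compact connected set $\mathcal C$ with $\mathcal T\subset\mathcal C\subset\Omega$. Choose $r>0$ so that, on the $r$-neighbourhood of $\mathcal C$ in $\Delta$, the function $u$ is bounded away from zero and all supports contain $I$.

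By Lemma 3.2(iii) and Theorem 3.1, $l^*\to l^0$ as $\gamma\to0$. So solutions exist for small $\gamma$. By (3.4), each of them then has $V>G$ on the chosen neighbourhood, and all its targets lie within $r$ of $\mathcal T$.

Let $V,V'$ be two solutions. Lemma 5.1(i) gives a target in $\mathcal Z$, and Lemma 5.1(ii) then gives a point of $\mathcal T$ in $\mathcal Z$. By the same lemma, the closed set $\mathcal Z\cap\mathcal C$ is open in $\mathcal C$. So $V-V'$ is maximal on all of $\mathcal C$. Exchanging $V$ and $V'$ shows that it is also minimal there. It is therefore constant.

(ii) The function $u$ vanishes at the vertices, which settles $d=1$. In general, set
$$\varphi(\beta)=\sup_{h\in\Delta,\ 0<\mathrm E\tau<\infty}\frac{\mathrm E\log\sum_ih_i\exp(\beta_i\tau+v_i\cdot W_\tau)-\kappa}{\mathrm E\tau}.$$
This function is finite and convex, so it is differentiable almost everywhere. If $l^0>\bar\beta$, then $K^0(l^0)=\kappa$. Hence $\varphi(\beta)=l^0$, and the supremum is attained by each $h\in\mathcal T$ with its optimal time $\tau$. At a point of differentiability,
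$$\partial_i\varphi=\frac{\mathrm E[\tau h^i_\tau]}{\mathrm E\tau}\quad(1\le i\le d),\qquad1-\sum_{i=1}^d\partial_i\varphi=\frac{\mathrm E[\tau h^0_\tau]}{\mathrm E\tau}.$$
These numbers are positive exactly on the support of $h$. So $\nabla\varphi$ determines that support. ∎

## 6. Markets with several optimal regimes

In this section all stocks carry the same rates $\lambda$ and $\mu$. Let $\mathcal X_i$ be the set of portfolios that contain only the bond and stock $i$. Let $K_i(l)$ and $l_i^*$ be the break-even fee and the optimal rate of this submarket. The *cash ratio* of $x$ is $y(x)=x_0/\sum_{i\ge1}x_i$.

### 6.1. A nearly critical stock

Fix $\kappa>0$, and choose $n_0$ with $k_0(n_0)=\kappa$. By Lemma 4.1, for each small $\alpha>0$ there is $n$ with $k(\alpha,n)=\kappa$, and $n\to n_0$ as $\alpha\to0$.

The *reference stock* has growth rate $1$ and a volatility vector $\hat v\in\mathbb R^d$ of length $\hat\sigma=\sqrt{2n}$. Put $\hat l=1+\alpha/n$. Let $\hat u_l(y)$ be the function $u_l$ for the bond and the reference stock, written in terms of the cash ratio. Then $\max\hat u_{\hat l}=\kappa$.

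Let $\tilde k(\sigma,\beta,l)$ denote $k$ in the variables of (4.3). At the reference point $(\hat\sigma,1,\hat l)$ we have $\alpha_\sigma=O(\alpha)$, $\alpha_\beta=-n+O(\alpha)$ and $\alpha_l=n$. The second derivatives of $\alpha$ and $n$ are bounded. By (4.4), as $\alpha\to0$, the derivative $\tilde k_\sigma$ has a positive limit and $\tilde k_\beta\sim qn_0L$. So the level curve $\tilde k(\cdot,\cdot,\hat l)=\kappa$ has slope $-s$ at the reference point, where
$$s=\tilde k_\sigma/\tilde k_\beta\in[c/L,\,C/L].$$
For $s'\in[s/2,2s]$, the derivative of $\alpha$ in the direction $(1,-s')$ is positive and of order $1/L$. Hence (4.4) gives, at the reference point and for small $\alpha$,
$$(\partial_\sigma-s'\partial_\beta)^2\tilde k\ge\frac c{\alpha L^2},\qquad\partial_l(\partial_\sigma-s'\partial_\beta)\tilde k\ge\frac c{\alpha L}.\tag{6.1}$$
In both expressions the term containing $k_{\alpha\alpha}$ dominates, and the others are $O(L)$. Throughout this section, $c$ and $C$ do not depend on $\alpha$.

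**Definition 6.1.** Write $\sigma_i=\|v_i\|$. A market satisfying Assumption 2.1 is an *$\varepsilon$-cluster* if, for all stocks $i\ne j$,
$$\|v_i-\hat v\|+|\beta_i-1|<\varepsilon,\qquad\|v_i-v_j\|<2|\sigma_i-\sigma_j|,\qquad-2s<\frac{\beta_i-\beta_j}{\sigma_i-\sigma_j}<-\frac s2.$$

These conditions are open. For $\varepsilon<1$ they imply that $\beta_0,\dots,\beta_d$ are distinct. Any points $(\sigma_i,\beta_i)$ close enough to $(\hat\sigma,1)$ that satisfy the last condition come from a cluster. Indeed, take $v_i/\sigma_i$ to be linearly independent unit vectors sufficiently close to $\hat v/\hat\sigma$.

### 6.2. Optimal trades do not mix the stocks

**Proposition 6.1.** *Fix $\alpha$ small enough and then $\varepsilon$ small enough. For every compact set of $\varepsilon$-clusters there is $\gamma_0>0$ such that the following statements hold for all markets in the set, all $|l-\hat l|\le\varepsilon$ and all $0\le\gamma<\gamma_0$.*

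(a) *For every $G\in\mathcal G$, each target of $U_lG$ contains the bond and exactly one stock.*

(b) *$K(l)=\max_iK_i(l)$.*

(c) *Suppose that $\gamma>0$, that $K_1(l)=\dots=K_d(l)$, and that the fee equals this common value. There are points $h^i\in\mathcal X_i\cap\Delta$ such that the map $V\mapsto(V(h^1),\dots,V(h^d))$ is injective on the solutions of the QVI. Its image contains a nonempty open subset of $\mathbb R^d$.*

(d) *For the solutions corresponding to this open set, a feedback strategy started at $h^i$ remains in $\mathcal X_i$ forever. From any initial portfolio, it keeps forever the stock chosen at its first trade.*

*Proof.* We write $o(1)$ for quantities that tend to zero as $\varepsilon,\gamma\to0$ with $\alpha$ fixed. The convergence is uniform in the cluster, in $l$, in $G\in\mathcal G$ and in the starting point.

*Step 1: estimates for the optimal stopping time.* Let $\hat S$ be the price of the reference stock. For every integrable stopping time,
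$$\mathrm E\max_{i\ge1}|\log(S^i_\tau/\hat S_\tau)|\le2d\varepsilon(1+\mathrm E\tau).$$
Put $\delta=2d\varepsilon+\gamma$ and $l_1=(1+\hat l)/2$. For $l'\in\{l,l_1\}$, the last bound and (2.4) give
$$\hat u_{l'+\delta}(y(x))-\delta\le U_{l'}G(x)-G(x)\le\hat u_{l'-\delta}(y(x))+\delta.\tag{6.2}$$

Let $\tau$ be the optimal time of Lemma 3.1 for $U_lG$. Using it at the rate $l_1$ shows that $(l-l_1)\mathrm E_x\tau\le U_{l_1}G(x)-U_lG(x)$. Hence
$$\mathrm E_x\tau\le\frac{\hat u_{l_1}-\hat u_{\hat l}}{\hat l-l_1}(y(x))+o(1).\tag{6.3}$$
The fraction is at most the mean exit time of the reference problem from $\{\hat u_{l_1}>0\}$. The rate $l_1$ corresponds to the parameter $\alpha/2$, so Lemma 4.1 gives $\sup_x\mathrm E_x\tau\le CL$. By the Markov property,
$$\mathrm P_x(\tau>2jCL)\le2^{-j},\qquad j\ge1.\tag{6.4}$$

Let $y_1$ be the right endpoint of $\{\hat u_{l_1}>0\}$, and put $y_2=3y_1$. From the cash ratio $2y_1$, (6.3) gives $\mathrm E\tau=o(1)$. On $\mathcal X_i$, however, the mean time needed to leave $(y_1,y_2)$ from that ratio is bounded below. So the stopping set contains a point of $\mathcal X_i$ with cash ratio in $[y_1,y_2]$. By continuity of paths,
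$$x\in\mathcal X_i,\ y(x)\le y_1\quad\Longrightarrow\quad y(X_\tau)\le y_2.\tag{6.5}$$
By (3.4) and (6.2), every target $z$ of $U_lG$ satisfies
$$\hat u_{\hat l}(y(z))>\kappa/2,\qquad\text{and hence}\qquad0<y(z)\le y_1.\tag{6.6}$$
The arguments of this step also apply in each submarket.

*Step 2: the loss from mixing.* Let $z=(1-w,wp)\in\Delta$ be a target of $V=U_lG$, where $p$ is a probability vector on the stocks. Let $\tau$ be the optimal time from $z$. Keep $w$ and $\tau$ fixed, and for any probability vector $p'$ define
$$J(p')=\mathrm E\Big[\log\Big(1-w+w\sum_ip'_iS^i_\tau\Big)-l\tau\Big].$$
By (2.4) and (3.4),
$$J(p)\ge K^0(l)-4\gamma.\tag{6.7}$$

Put $Z_i=\log S^i_\tau$ and $D=\max_{i,j\ge1}|Z_i-Z_j|$. Then $D\le2\varepsilon(\tau+\|W_\tau\|)$. By (6.4) and the inequality $\mathrm Ee^{b\cdot W_\tau}\le(\mathrm Ee^{2\|b\|^2\tau})^{1/2}$, the variable $\tau+\|W_\tau\|$ has a uniformly bounded exponential moment. So $\mathrm Ee^{2D}\le2$ when $\varepsilon$ is small. The Cauchy–Schwarz and Burkholder–Davis–Gundy inequalities, with (6.4) and Definition 6.1, then give
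$$\mathrm E\big[e^D(Z_i-Z_j)^2\big]\le CL^2(\sigma_i-\sigma_j)^2.\tag{6.8}$$

Let $\bar Z=\sum_ip'_iZ_i$ and $\Sigma(p')=\sum_{i,j}p'_ip'_j(\sigma_i-\sigma_j)^2$. From $e^t\le1+t+t^2e^{|t|}/2$ we get
$$\log\sum_ip'_ie^{Z_i}\le\bar Z+\tfrac14e^D\sum_{i,j}p'_ip'_j(Z_i-Z_j)^2.$$
Now $e^{\bar Z}$ is the price at time $\tau$ of a single stock. Its growth rate is $\sum_i p'_i\beta_i$, and its volatility is $\|\sum_i p'_iv_i\|\le\sum_i p'_i\sigma_i$. Since $\tilde k_\sigma>0$ near the reference point, (6.8) yields
$$J(p')\le\tilde k\Big(\sum_i p'_i\sigma_i,\sum_i p'_i\beta_i,l\Big)+CL^2\,\Sigma(p').$$

For a quadratic form $\mathcal H$ and points $\xi_i$ with $p'$-mean $\bar\xi$,
$$\sum_ip'_i\mathcal H(\xi_i-\bar\xi)=\tfrac12\sum_{i,j}p'_ip'_j\mathcal H(\xi_i-\xi_j).$$
Apply this to $\xi_i=(\sigma_i,\beta_i)$. For small $\varepsilon$, Taylor's formula, the continuity of the Hessian and (6.1) give
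$$\tilde k\Big(\sum_i p'_i\sigma_i,\sum_i p'_i\beta_i,l\Big)\le\sum_ip'_i\tilde k(\sigma_i,\beta_i,l)-\frac c{\alpha L^2}\Sigma(p').$$
Each $\tilde k(\sigma_i,\beta_i,l)$ is at most $K^0(l)$. We take $\alpha$ so small that $c/(\alpha L^2)\ge CL^2+1$. With $\eta=\min_{i\ne j}(\sigma_i-\sigma_j)^2$, we conclude that
$$J(p')\le K^0(l)-\Sigma(p')\le K^0(l)-\eta\big(1-\max_ip'_i\big).\tag{6.9}$$
Here $\eta\le1$, and $\eta$ is bounded away from zero on a compact set of clusters.

*Step 3: proof of (a).* By (6.7) and (6.9), some $i$ has $t_0:=1-p_i\le4\gamma/\eta$. Suppose that $t_0>0$. Write $p=(1-t_0)e_i+t_0r$, where $r$ is a probability vector on the other stocks. Let
$$g(t)=J((1-t)e_i+tr).$$
Differentiating twice gives $0\ge g''\ge-\mathrm Ee^{2D}\ge-2$.

Put $t_1=\eta/4$. For small $\gamma$ we have $t_0+t_1\le1/2$, so (6.7) and (6.9) give $g(t_0+t_1)-g(t_0)\le4\gamma-\eta t_1$. By the mean value theorem, again for small $\gamma$,
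$$g'(0)\le4\gamma/t_1-\eta+2(t_0+t_1)\le-\eta/4.$$
Concavity now gives $g(0)\ge g(t_0)+\eta t_0/4$.

Let $z'=(1-w,we_i)$. By (2.3), $z'/(1+\gamma t_0)\in R(z)$. The weights at time $\tau$ of the portfolios started from $z$ and $z'$ differ by at most $4t_0e^D$ in the norm $\|\cdot\|_1$. Using $\tau$ from $z'$ and applying (2.4), we find
$$V\big(z'/(1+\gamma t_0)\big)\ge V(z)+(\eta/4-5\gamma)t_0.$$
For small $\gamma$ this contradicts the fact that $z$ is a target. So $t_0=0$, and (a) follows with (6.6).

*Step 4: joining the submarkets.* Let $G_i$ be given by Lemma 3.2 in submarket $i$, normalized by $G_i(e_0)=0$. Extend it to $\mathcal X$ by first selling the other stocks for the bond at the rate $1-\mu$. This sale does not change $R(x)\cap\mathcal X_i$, so
$$G_i(x)+K_i(l)=\max_{z\in R(x)\cap\mathcal X_i}U_lG_i(z),\qquad x\in\mathcal X.\tag{6.10}$$
In particular, $G_i\in\mathcal G$. We claim that, for $j\ne i$,
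$$G_i(x)-G_j(x)\ge\delta_0:=\log\Big(1+\frac{\lambda+\mu}{2+y_2}\Big)\qquad\text{if }x\in\mathcal X_i\text{ and }y(x)\le y_2.\tag{6.11}$$

Scale $x$ so that $x_0+(1-\mu)x_i=1$. Then $G_j(x)=0$. Let $z$ be a target from $e_0$ in submarket $i$, so that $Q(z)=1$ and $U_lG_i(z)=K_i(l)$. Since $y(x)\le y_2$ and, by (6.6), $y(z)\le y_1$, both $x_i$ and $z_i$ are at least $1/(2+y_2)$. A direct calculation gives
$$Q(z-x)=-(\lambda+\mu)\min(x_i,z_i).$$
By sublinearity, $e^{\delta_0}z\in R(x)$. Now (6.10) proves (6.11).

For $a\in\mathbb R^d$ with $\max_i|a_i|\le\delta_0/3$, set
$$G^a=\max_i(G_i+a_i)\in\mathcal G,\qquad V^a=U_lG^a.$$
By monotonicity, $V^a\ge U_lG_i+a_i$ everywhere. By (6.11), $G^a=G_i+a_i$ on $\mathcal X_i\cap\{y\le y_2\}$. Applying (6.5) to the optimal time for $G^a$ gives
$$V^a=U_lG_i+a_i\qquad\text{on }\mathcal X_i\cap\{y\le y_1\}.\tag{6.12}$$
By (a) and (6.6), all targets of $V^a$ lie in these sets. Hence (6.10) yields
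$$MU_lG^a=\max_i\big(G_i+K_i(l)+a_i\big).\tag{6.13}$$
Taking $a=0$ gives $K\le\max_iK_i$ by Lemma 3.2(i). The opposite inequality follows from (6.10) and the same lemma. This proves (b).

*Step 5: proof of (c) and (d).* If all the $K_i(l)$ equal the fee, (6.13) says that every $V^a$ is a solution. Let $h^i\in\mathcal X_i\cap\Delta$ have the cash ratio that maximizes $\hat u_{\hat l}$. By (6.12), $V^a(h^i)=U_lG_i(h^i)+a_i$. Since $\delta_0>0$, the image in (c) contains an open cube.

Let $V,V'$ be any two solutions. By Lemma 5.1(i), $V-V'$ is maximal at a target of $V$. By (a) and (6.6), this target lies in one of the sets
$$\{h\in\mathcal X_i\cap\Delta:\hat u_{\hat l}(y(h))>\kappa/2\}.$$
This set is an interval by Lemma 4.1, and $V>MV-K(l)$ on it by (6.2). Lemma 5.1(ii) shows that $V-V'$ is maximal on the whole interval, and hence at $h^i$. The same argument applies to $V'-V$. So the map in (c) is injective.

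Finally, start a feedback strategy for $V^a$ in $\mathcal X_i\cap\{y\le y_1\}$. By (6.5), its next trade is made from some $x\in\mathcal X_i$ with $y(x)\le y_2$. By (6.10) and (6.12), a target in $\mathcal X_j$ with $j\ne i$ would have value at most $G_j(x)+K_j(l)+a_j$. By (6.11) and (6.13), this is strictly less than $MV^a(x)$. So the strategy returns to $\mathcal X_i\cap\{y\le y_1\}$. Every first trade enters one of these sets, and (d) follows. ∎

### 6.3. Failure of uniqueness

**Theorem 6.1.** *Let $d\ge2$ and $c_0\in(0,1)$. There is $\gamma_0>0$ such that, for all common rates $\lambda,\mu$ with $0<\gamma<\gamma_0$, there is a market with $d$ stocks and the following properties.*

(i) *Assumption 2.1 holds, the rates $\beta_0,\dots,\beta_d$ are distinct, and $l^*>\bar\beta$.*

(ii) *Each solution of the QVI is determined by its values at $d$ fixed portfolios, and these values range over a subset of $\mathbb R^d$ with nonempty interior. Thus the solutions modulo constants form a set of dimension $d-1$.*

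(iii) *For every solution, each target contains the bond and exactly one stock.*

(iv) *For a $d$-parameter family of solutions, the optimal feedback strategies keep forever the stock chosen at the first trade. Each of the $d$ stocks is chosen from some initial portfolio.*

*Proof.* Take $\alpha$ and $\varepsilon$ as in Proposition 6.1, and let $l=\hat l$. Choose $d$ distinct points $(\sigma_i,\beta_i^0)$ on the curve $\tilde k(\cdot,\cdot,\hat l)=\kappa$, close to $(\hat\sigma,1)$. The chords between them have slopes close to $-s$, so they come from an $\varepsilon$-cluster.

Keep its volatility vectors, and let each $\beta_i$ range over a small closed interval centred at $\beta_i^0$. This is a compact set of $\varepsilon$-clusters. Since $\tilde k_\beta>0$, the difference $\tilde k(\sigma_i,\beta_i,\hat l)-\kappa$ has opposite signs at the ends of the $i$th interval. By Lemma 3.2(iii), so does $K_i(\hat l)-\kappa$ when $\gamma$ is small.

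The number $K_i(\hat l)$ is continuous in $\beta_i$ and does not depend on the other stocks. We can therefore choose the $\beta_i$ so that $K_i(\hat l)=\kappa$ for every $i$. Proposition 6.1 and Theorem 3.1 give $l^*=\hat l>\bar\beta$ and all the remaining assertions. ∎

For $\gamma=0$, the same construction gives a Morton–Pliska problem with exactly $d$ optimal targets, one for each stock.

The markets in Theorem 6.1 are tuned so that the regimes tie. The last result shows that a small change of the market cannot remove the phenomenon when the fee is allowed to vary.

**Theorem 6.2.** *There are a nonempty open set of two-stock markets and $\gamma_0>0$ with the following property. For each market in the set and all common rates with $0<\gamma<\gamma_0$, there are fees $0<\kappa_1<\kappa_2<\kappa_3<\kappa^*$ such that:*

(i) *for every fee in $[\kappa_1,\kappa_3]$, we have $l^*=\max(l_1^*,l_2^*)$, and no target of any solution contains both stocks;*

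(ii) *$l_2^*>l_1^*$ at the fee $\kappa_1$, whereas $l_1^*>l_2^*$ at the fee $\kappa_3$;*

(iii) *at the fee $\kappa_2$, properties (i)–(iv) of Theorem 6.1 hold.*

*Proof.* Let $\Theta(l)=(\partial_\sigma-s\partial_\beta)\tilde k(\hat\sigma,1,l)$. Then $\Theta(\hat l)=0$, and $\Theta'(\hat l)>0$ by (6.1). Choose $l_-<\hat l<l_+$ within $\varepsilon$ of $\hat l$ such that $\Theta(l_-)<0<\Theta(l_+)$.

For small $t>0$, take a cluster with $(\sigma_1,\beta_1)=(\hat\sigma,1)$ and $(\sigma_2,\beta_2)=(\hat\sigma+t,1-st)$. Then
$$\tilde k(\sigma_2,\beta_2,l_\pm)-\tilde k(\sigma_1,\beta_1,l_\pm)=t\,\Theta(l_\pm)+o(t).$$
Fix $t$ so small that these differences have the signs of $\Theta(l_\pm)$. By Lemma 3.2(iii), on a compact neighbourhood of this market and for small $\gamma$,
$$K_1(l_-)>K_2(l_-),\qquad K_2(l_+)>K_1(l_+)>0.$$
So $K_1(l_0)=K_2(l_0)$ for some $l_0\in(l_-,l_+)$. Set $\kappa_1=K(l_+)$, $\kappa_2=K(l_0)$ and $\kappa_3=K(l_-)$. Since $K$ is continuous, and strictly decreasing where positive, the assertions follow from Proposition 6.1 and Theorem 3.1. ∎

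**Remark 6.1.** The stocks in our examples are highly correlated, and we have not estimated $\gamma_0$. In Theorem 5.1, $\gamma_0$ depends on the market and the fee. We do not decide uniqueness for large proportional costs. Theorems 3.1 and 4.1 have no such restriction.
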